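# Two Confidence Levels Make Undiscounted Distributionally Robust MDPs with Fixed Parameters Uncomputable

Claude

*Autonomous unpublished manuscript*

We study finite Markov decision processes whose unknown transition probabilities are independent and are each described by nested confidence intervals. If the parameters are redrawn at every visit, this distributionally robust model reduces to an ordinary robust MDP. We consider the static model, in which they are drawn once. The objective is the worst-case probability of never reaching a failure state, maximized over history-dependent strategies. Fix any rationals $0<a<b\le 1$ and $0<\lambda<1$, and suppose that each unknown probability is at most $b$, and is at most $a$ with confidence $\lambda$. We prove that for every $\varepsilon\in(0,1/2)$, no algorithm distinguishes models of value at most $\varepsilon$ from models of value at least $1-\varepsilon$. In contrast, the value can be approximated to any accuracy if there is one confidence level, if the parameters are redrawn, if the horizon is finite, or if the intervals exclude $0$ and $1$.

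*Key words:* Markov decision process, distributional robustness, static uncertainty, undecidability.

*MSC2020 Subject Classification:* Primary: 90C40; Secondary: 90C17, 03D35

## 1. Introduction.

The transition probabilities of a Markov decision process (MDP) are usually estimated, and a strategy should perform well despite the estimation error. Robust MDPs address this by evaluating each strategy at the worst parameters in an uncertainty set (Iyengar [11], Nilim and El Ghaoui [14]). Their tractability is commonly attributed to *rectangularity*, the absence of constraints that link different states (Wiesemann et al. [20]). The simplest case gives each unknown probability its own interval. There, stationary deterministic strategies are optimal even for the long-run average reward (Grand-Clément et al. [8]).

A single interval cannot express a statement such as "this probability is at most $0.02$, and with 95% confidence it is at most $0.01$." Xu and Mannor [21] therefore attach to each state several nested sets, each with a confidence level. A strategy is then evaluated under the worst product distribution that respects these levels. They show that the resulting problem is again a rectangular robust MDP, whose uncertainty sets are weighted sums of the nested sets. This reduction has been extended to much richer families of distributions (Yu and Xu [22], Chen et al. [5]).

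The reduction concerns *resampled* parameters: each visit to a state uses a new draw. This is so in both infinite-horizon formulations of [21]. A confidence interval, however, usually describes a quantity that is unknown but fixed. That leads to the *static* model, in which the parameters are drawn once and the decision maker can learn about them. Xu and Mannor [21, Section 2] set this model aside as intractable in general. This leaves a basic question: how much of the tractability of rectangular models survives when confidence levels refer to fixed parameters?

Several obstacles are known for static models. Dynamic programming fails for the expected return under a static prior (Benyamine et al. [1], whose terminology we use). Optimization over finitely many candidate models is NP-hard (Steimle et al. [17]), but their undiscounted values can still be approximated (Raskin and Sankur [15], Chatterjee et al. [4]). For polytopes that couple different states, Suilen and Pérez [18] recently proved that comparing the discounted value exactly with a threshold is undecidable. That value, too, can be approximated. Approximation is impossible for undiscounted partially observable MDPs (Madani et al. [13]), where the proofs use a hidden state that changes during the run. Our model has neither coupled parameters nor a changing hidden state.

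In this paper we show that the undiscounted static model nevertheless admits no approximation algorithm, whatever its running time. Fix $n\ge2$ confidence levels and intervals $[0,a_1]\subsetneq\cdots\subsetneq[0,a_n]$ with $a_1>0$, and give every unknown probability this same description. From a Turing machine we construct such an MDP whose optimal worst-case survival probability is at most $\varepsilon$ if the machine halts, and at least $1-\varepsilon$ otherwise. Consequently, one cannot in general compute the first move of a nearly optimal strategy, or a horizon long enough to approximate the infinite one. The intervals may be arbitrarily short, and they have the form obtained for an event that has not yet been observed. The number of states depends on the machine.

The main hypotheses cannot be dropped. We show that the value can be approximated when there is one confidence level, when the parameters are resampled, when the horizon is finite, and when the intervals lie inside $(0,1)$.

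The proof has two parts. The first shows that a second confidence level undoes rectangularity. Having passed a risky state once makes it slightly safer to pass again, and this small effect suffices to enforce arbitrary piecewise linear relations among the logarithms of different parameters. The second shows that it is undecidable, even with a gap, whether two unions of polyhedra carry distributions with the same marginals on given blocks of coordinates. Several ideas are borrowed. Treating products of small probabilities as linear forms is standard for perturbed Markov chains (Freidlin and Wentzell [7]). We mask computations as in private circuits (Ishai et al. [10]), and we spread errors as in self-correction (Blum et al. [2]). Our comparison of error scales is inspired by the arguments of Burger [3] and Shalom [16] for relative property (T).

The paper is organized as follows. Section 2 defines the model. Section 3 treats the computable cases. Section 4 proves the main theorem from a lemma on marginals, which is established in Section 5. Section 6 concludes.

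## 2. Preliminaries.

Distances and Lipschitz constants refer to the maximum norm, and logarithms are to base 2. Turing machines start on a blank tape.

An *$n$-level interval MDP* has a finite state set $S$, finite action sets, an initial state, and an absorbing *failure* state. Some states are *coins*. A coin $s$ has one action and two successors, *heads* and *tails*, and it moves to heads with an unknown probability $p_s$. All other transition probabilities are known rationals. Each coin has nonempty closed intervals $\mathcal P^1_s\subseteq\cdots\subseteq\mathcal P^n_s\subseteq[0,1]$ with rational endpoints. Given rational levels $0=\lambda_0<\lambda_1<\cdots<\lambda_n=1$, the admissible distributions are those of [21]:

$$\mathcal C_S\triangleq\Big\{\bigotimes_s\mu_s \;\Big|\; \mu_s\in\mathcal C_s\Big\},\qquad \mathcal C_s\triangleq\{\mu_s\mid \mu_s(\mathcal P^i_s)\ge\lambda_i,\ i=1,\dots,n\}.$$

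The decision maker observes all states and her own actions. We write $\Pi^{HR}$ for her history-dependent randomized strategies. Let $u(\pi,\mathbf p)$ be the *survival probability*, that is, the probability of never reaching the failure state when the parameters are $\mathbf p$ throughout. If every other state has reward one and the failure state has reward zero, this is also the expected long-run average reward.

**Definition 2.1** *The* static value *is*

$$V\triangleq\sup_{\pi\in\Pi^{HR}}\ \inf_{\mu\in\mathcal C_S}\int u(\pi,\mathbf p)\,d\mu(\mathbf p).$$

*The value $V_T$ is defined in the same way from the probability $u_T$ of surviving $T$ transitions. The* resampled value *is defined as $V$, except that a toss of $s$ at stage $t$ uses an independent draw from a law $\mu_{s,t}\in\mathcal C_s$.*

The negative results hold under the following restriction, for every fixed choice of its constants.

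**Assumption 2.1** *One-sided intervals: $n\ge2$, and there are rationals $0<a_1<\cdots<a_n\le1$ such that $\mathcal P^i_s=[0,a_i]$ for every coin $s$ and every $i$.*

We use three classical facts.

(F1) The first-order theory of the ordered field of real numbers is decidable (Tarski [19]).

(F2) In a finite turn-based stochastic game where one player maximizes and the other minimizes the probability of avoiding a state, both have optimal stationary deterministic strategies (Liggett and Lippman [12]; see also Condon [6]). For rational data, the value is therefore a computable rational.

(F3) For a nonempty polyhedron given by finitely many inequalities, there is a constant $H$ such that a point violating each inequality by at most $\rho$ lies within distance $H\rho$ of the polyhedron (Hoffman [9]). For rational data, an integer $H$ with this property can be found using (F1).

## 3. Static distributionally robust MDPs: computable cases.

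This section records what can be computed. The arguments are standard, and they show which hypotheses the main theorem needs. Assumption 2.1 is not imposed here.

**Theorem 3.1** *For $n$-level interval MDPs, the following hold.*

*(i) Given the model and $T$, one can compute $V_T$ to any accuracy. Moreover, $V_T$ decreases to $V$, and an optimal strategy exists.*

*(ii) The resampled value can be computed exactly. If $n=1$, it equals $V$.*

*(iii) If $\mathcal P^n_s\subset(0,1)$ for all coins, one can compute $V$ to any accuracy.*

PROOF. (i) The function $u_T$ is a polynomial in $\mathbf p$ and in finitely many entries of $\pi$, of degree at most $T$ in each $p_s$. Thus $\mu_s$ matters only through $T$ moments and the masses of $n$ intervals. By Carathéodory's theorem, we may take it to have at most $T+n+1$ atoms. Hence $V_T$ is first-order definable, and (F1) applies.

Clearly $V_T$ decreases to a limit $V_\infty\ge V$. The set $\Pi^{HR}$ is a product of simplices, so it is compact. The sets $\{\pi\mid\inf_\mu\int u_T\,d\mu\ge V_\infty\}$ are nonempty, closed and decreasing in $T$. Any strategy in their intersection guarantees $V_\infty$ over the infinite horizon.

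(ii) A resampled toss depends on its law only through the mean. The possible means form the interval $\sum_i(\lambda_i-\lambda_{i-1})\mathcal P^i_s$ (see [21, Lemma 3.3]). Consider the game in which Nature picks an endpoint of this interval at each toss. By (F2), the decision maker can guarantee its value against all mixtures of endpoints, and Nature can enforce it with one fixed endpoint per coin. So this value is the resampled value. When $n=1$, the same two strategies apply to the static model.

(iii) The transition graph does not depend on $\mathbf p$. Let $\rho>0$ be a lower bound on all nonzero transition probabilities. Let $S^*$ be the largest set of non-failure states in which every state has an action with all successors in $S^*$. From outside $S^*$, every strategy fails within $|S|$ transitions with probability at least $\rho^{|S|}$. Modify a strategy that is optimal for $V_T$ so that it stays in $S^*$ after entering it. This does not decrease $u_T$, and it gives

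$$0\le V_T-V\le(1-\rho^{|S|})^{\lfloor T/|S|\rfloor}.\qquad\square$$

After truncation of the horizon, the argument for (i) also approximates discounted values with rational data.

## 4. Static distributionally robust MDPs: the uncomputable case.

We now state the main result.

**Theorem 4.1** *Fix levels $\lambda_i$ and endpoints $a_i$ as in Assumption 2.1, and a rational $\varepsilon\in(0,1/2)$. From a Turing machine one can compute an $n$-level interval MDP satisfying Assumption 2.1 such that*

*(i) $V\le\varepsilon$ if the machine halts;*

*(ii) $V\ge1-\varepsilon$ if it does not halt.*

PROOF. The proof has four steps. We start from an undecidable problem about marginals. We turn it into a family of small decision problems, called tasks, which share their coins. We then join the tasks into one MDP in which it does not pay to switch tasks at a shared coin. Finally, we amplify the gap by repetition.

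The starting point is the following lemma, proved in Section 5.

**Lemma 4.1** *From a Turing machine one can compute finite unions of rational polyhedra $Z_0,Z_1\subseteq\mathbb R^N$, blocks $I_1,\dots,I_J\subseteq\{1,\dots,N\}$, and a rational $\delta\in(0,1/4]$ with the following properties.*

*(i) If the machine halts, there are bounded random vectors $\mathbf x^0\in Z_0$ and $\mathbf x^1\in Z_1$, with all coordinates at least 1, such that $\mathbf x^0_{I_j}$ and $\mathbf x^1_{I_j}$ have the same law for every $j$.*

*(ii) If it does not halt, there are 1-Lipschitz functions $f_j:\mathbb R^{I_j}\to[0,1]$ such that $J^{-1}\sum_jf_j(\mathbf x_{I_j})$ is at least $\frac12+\delta$ on $Z_1$ and at most $\frac12-\delta$ on $Z_0$.*

*Clauses.* Write $a=a_1$, and choose $K$ with $(1-a)^K\le\delta/4$. Add to $\mathbb R^N$ a coordinate $x_0$, called the *clock*, and two groups of $K$ coordinates, called *bank 0* and *bank 1*. For $\ell\in\{0,1\}$, let $Z'_\ell$ consist of the points such that

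- $(x_1,\dots,x_N)\in Z_\ell$;
- $x_0\ge x_i+1$ for $1\le i\le N$;
- all coordinates of bank $\ell$ are at least 1.

Write $Z'_0\cup Z'_1$ as a union of $q$ nonempty polyhedra given by inequalities with integer data. (If the union is empty, the machine does not halt, and we output a trivial model of value one.) A *clause* is a list of inequalities $\mathbf c_k^\top\mathbf x+e_k\ge0$, $k=1,\dots,q$, with one taken from each polyhedron.

*Ordinary coins.* Create a *master* coin for each coordinate. We will read a value $p_i$ of master $i$ as the number $x_i=-\Lambda^{-1}\log p_i$, where $\Lambda$ is a large integer chosen below.

For each clause, choose an integer vector $\boldsymbol\alpha_0$ such that $\boldsymbol\alpha_0$ and all $\boldsymbol\alpha_k\triangleq\boldsymbol\alpha_0-\mathbf c_k$ have positive entries. For $k=0,\dots,q$, create a *chain*: a sequence of new coins, of which $\alpha_{k,i}$ are designated as *copies* of master $i$, for each $i$. Copies are separate coins with their own parameters. Masters and copies together are the *ordinary* coins.

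Each ordinary coin has its own heads state and tails state, and both offer the action *retire*. In a chain, the heads state of each coin but the last also offers the action *continue*, which leads to the next coin. The masters of each bank are linked in the same way through their tails states.

*Tasks.* Each task has a state called its *hub*, which also offers retirement. A task adds actions, called its *exits*, to certain heads and tails states. For now, a *plain exit* returns to the hub. A *prize exit* ends the play with a prize with probability $1/2$, and otherwise returns to the hub. There are two kinds of tasks.

A *check* has routes numbered $0,1,\dots$, with positive weights $w_k$. A route is a whole chain or a single coin. The hub has an action that leads to the first coin of route $k$ with probability proportional to $w_k$. The tails state of every coin on a route has a plain exit. The heads state of the last coin of route 0 has a prize exit. We create the following checks.

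- For each clause, one check whose routes are its chains, with $w_0=\eta$ and $w_k=2^{\Lambda e_k}$ for $k\ge1$.
- For each copy, two checks whose routes are the copy and its master, in both orders, with $w_0=\eta$ and $w_1=1$.

The number $m$ of checks does not depend on $\eta$ or $\Lambda$. We set $\eta\triangleq\delta/(12(m+1))$.

There is also one *quiz* for each block $I_j$. Its hub has the actions "sample $i$" for $i\in I_j$, "guess 0" and "guess 1". Each of them leads to the clock coin with probability $1/2$. Otherwise it leads to master $i$, or to the first coin of the guessed bank, respectively. The quiz has plain exits at the tails state of the clock and at both outcome states of the masters in $I_j$. It has a prize exit at the tails state of the last coin of each bank.

Give each check importance 1 and each quiz importance $1/J$, so that the importances sum to $m+1$. A task is played *in isolation* if the play starts at its hub and only its own exits are allowed.

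**Lemma 4.2** *One can compute $\Lambda$ such that the following hold for tasks played in isolation. Sums over tasks are weighted by importance.*

*(i) If the machine halts, there is a joint law $\nu$ of the ordinary coins, with all values in $(0,a]$, under which the prize probabilities of any strategies sum to at most $\frac12+\frac\delta4+m\eta$.*

*(ii) If it does not halt, there are strategies whose probabilities of never retiring sum to at least $\frac12+\frac{3\delta}4$, for all values of the ordinary coins in $[0,1]$.*

PROOF. Let $L$ be the greatest length of a chain, let $C$ be an integer with $C\ge(2L+1)\log(6q/\eta)$, and let $H$ satisfy (F3) for all $q$ polyhedra. Choose $\Lambda$ such that $2^{-\Lambda}\le a$ and

$$\frac{HC}\Lambda+\frac1{\sqrt\Lambda}+2N\,2^{-\sqrt\Lambda}+(N+2K+2)\,2^{-\Lambda/2}<\frac\delta4.\tag{1}$$

In a check, let $r_k$ be the probability of selecting route $k$, multiplied by the heads probabilities of all its coins. Let $r_+=\sum_{k\ge1}r_k$.

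(i) Draw a fair bit $\ell$, and take $(x_1,\dots,x_N)$ with the law of $\mathbf x^\ell$ in Lemma 4.1. Let $x_0$ be a sufficiently large constant. Set the coordinates of bank $\ell$ to 1, and those of the other bank to $\Lambda^{-1}\log(1/a)$. Then $\mathbf x\in Z'_\ell$. Give master $i$ and all its copies the value $2^{-\Lambda x_i}$. This defines $\nu$.

Every clause contains an inequality that $\mathbf x$ satisfies, and copies equal their masters. Hence $r_0\le\eta r_+$ in every check. Each round from the hub yields the prize with probability at most $r_0/2$. It is the last round with probability at least $r_+$, because no exit of the check can be reached after heads on all coins of a route $k\ge1$. The prize probability is therefore at most $r_0/(2r_+)\le\eta$.

In quiz $j$, the history before a bank is entered depends only on the clock and the masters in $I_j$. Their joint law does not depend on $\ell$. So the first bank entered is bank $\ell$ with probability at most $1/2$. The other bank offers an exit only after $K$ tails, which have probability $(1-a)^K$. The prize probability is thus at most $\frac12+\frac\delta4$.

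(ii) In a check, the decision maker follows the selected route and takes an exit whenever one is available. She retires only after heads on the last coin of a route $k\ge1$. She never retires if $r_+=0$, and otherwise she retires with probability $r_+/(r_++r_0/2)$.

In quiz $j$, she samples each $i\in I_j$ until it first shows heads, say on its $G_i$th toss, and sets $\hat x_i=\Lambda^{-1}\log G_i$. She selects the guess 1 with probability $f_j(\hat{\mathbf x})$ and the guess 0 otherwise. She then repeats this guess, continuing through the bank on tails. She retires only if the clock or a bank coin shows heads.

If some check has retirement probability at most $1/4$, the claim holds, since $3/4\ge\frac12+\frac{3\delta}4$. So assume that $r_+>0$ and $r_0<6r_+$ in every check. Every master has a copy. Hence all ordinary coins are positive, and each copy is within a factor $6/\eta$ of its master. Define $\mathbf x$ from the masters. In the check of a clause, some $k\ge1$ has $r_0<6qr_k$. Taking logarithms gives

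$$\mathbf c_k^\top\mathbf x+e_k\ge-C/\Lambda.$$

It follows that one polyhedron has all its inequalities satisfied up to $C/\Lambda$. Otherwise we could form a clause from inequalities that are all violated by more. By (F3), $\mathbf x$ is within $HC/\Lambda\le1/4$ of a point $\mathbf x^*\in Z'_\ell$, for some $\ell$. In particular $p_0\le2^{-\Lambda/2}p_i$ for $1\le i\le N$, and all coins of bank $\ell$ are at most $2^{-\Lambda/2}$.

Generate the toss sequences in advance, so that the $G_i$ and the guess are always defined. By a union bound and Markov's inequality, $|\log(G_ip_i)|>\sqrt\Lambda$ has probability at most $2\cdot2^{-\sqrt\Lambda}$. Thus the probability of selecting the guess 1 differs from $f_j(\mathbf x^*_{I_j})$ by at most the sum of the first three terms of (1).

While sampling and while guessing $\ell$, the clock is tossed at most $2+\sum_{i\in I_j}1/p_i$ times in expectation. Bank $\ell$ is entered at most twice in expectation. The probability that one of these tosses forces retirement is at most the last term of (1). Averaging over $j$ and applying Lemma 4.1(ii) to $\mathbf x^*$ proves the claim. $\square$

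*Joining the tasks.* An outcome state does not record which task led to it, so in a single MDP all of its exits are available. We now use the second confidence level to make the exits of other tasks unattractive.

Let $\omega$ equal $a_i$ with probability $\lambda_i-\lambda_{i-1}$. Its law is the stochastically largest member of $\mathcal C_s$. Define

$$\theta_1\triangleq\mathbb E(1-\omega),\qquad\theta_2\triangleq\frac{\mathbb E(1-\omega)^2}{\theta_1},\qquad g\triangleq\theta_2-\theta_1=\frac{\operatorname{Var}\omega}{\theta_1}>0.$$

For a coin with this law, $\theta_1$ is the probability of tails, and $\theta_2$ is the probability of tails given one earlier tails. Set

$$\kappa\triangleq\frac{\eta ag}{16},\qquad\tau\triangleq2\kappa^2,$$

and define $\sigma$ by

$$(1-\kappa)\sigma+\frac{\kappa\theta_2}2=\frac12+\tau.\tag{2}$$

Then $\sigma-\frac12=(\tau+\kappa(1-\theta_2)/2)/(1-\kappa)$. Since $\kappa\le1/16$, we have $\frac12+\tau\le\sigma\le\frac12+\kappa$.

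A *lottery of value $v$* moves to an absorbing safe state with probability $v$, and to the failure state otherwise. Retirement now leads to a lottery of value $\frac12$, and the prize to one of value $\frac12+\tau$. Each task receives three more states.

- Its *entry coin* leads to failure on heads, and to its hub on tails.
- Its *gate coin* leads to its alarm on heads, and to its hub on tails.
- Its *alarm* leads to its entry coin with probability $\kappa$, and otherwise to a lottery of value $\sigma$.

Wherever an exit returned to a hub, it now leads to the gate coin of that task. The initial state selects a task with probability proportional to its importance and moves to its entry coin. All coins receive the intervals of Assumption 2.1. Call this model $M_0$, and put

$$v_0\triangleq\theta_1\Big(\frac12+\tau\,\frac{1/2+\delta/2}{m+1}\Big),\qquad v_1\triangleq\theta_1\Big(\frac12+\tau\,\frac{1/2+3\delta/4}{m+1}\Big)>v_0.$$

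**Lemma 4.3** *(i) If the machine halts, there is a mixture of admissible distributions for $M_0$ under which every strategy is absorbed almost surely, and survives with probability at most $v_0$.*

*(ii) If it does not halt, some strategy survives in $M_0$ with probability at least $v_1$ under every admissible distribution.*

PROOF. (i) Draw the ordinary coins from $\nu$. Independently, give each entry coin the law of $\omega$, and let each gate coin equal $a$ with probability $\eta$ and $0$ otherwise. Given the ordinary coins, this is a member of $\mathcal C_S$.

We first verify absorption, for fixed parameters. The heads state of the clock offers only retirement and prize exits. So from a quiz hub, the probability of absorption within a bounded time is bounded away from zero. From a check hub, with probability bounded away from zero, all ordinary tosses are heads until the decision maker retires or takes an exit. An exit at a heads state is either a prize exit or a plain exit of a quiz. The latter leads to a quiz hub or to an alarm, so the same conclusion holds for check hubs. Every cycle of non-absorbing states contains a hub, and absorption follows.

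Fix a strategy. Condition on the selected task and on passing its entry coin, which has probability $\theta_1$. Call the other tasks *foreign*. No entry coin is tossed again before the first alarm. At that alarm, the entry coin therefore has conditional tails probability $\theta_2$ if it belongs to the selected task, and $\theta_1$ if it is foreign. After tails, the survival probability is at most $\sigma$, the largest value of a lottery. By (2), the first alarm is worth at most

$$(1-\kappa)\sigma+\kappa\theta_2\sigma\le\tfrac12+\tau+\kappa^2\le\tfrac12+2\tau\tag{3}$$

if it belongs to the selected task. If it is foreign, it is worth at most

$$(1-\kappa)\sigma+\kappa\theta_1\sigma\le\tfrac12+\tau+\kappa^2-\frac{\kappa g}2\le\tfrac12+\tau-\frac{\kappa g}4.\tag{4}$$

With probability $\eta$, the gate coin of the selected task is nonzero. In that case (3) and (4) bound the survival probability by $\frac12+2\tau$.

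Now condition on this gate coin being zero. The first alarm, if any, is then foreign, so every history before it is worth at most $\frac12+\tau$. Consider the first use of a foreign exit. The corresponding gate coin has never been tossed, and it shows heads with conditional probability $\eta a$. By (4), arriving at this gate is worth at most

$$\tfrac12+\tau-\frac{\eta a\kappa g}4=\tfrac12-\tau.$$

A foreign plain exit is thus worth at most $\frac12-\tau$, and a foreign prize exit at most $\frac12$. Retiring instead does not decrease the survival probability. After this replacement, the strategy plays the selected task in isolation.

Combining the two cases, the survival probability given the task is at most $\theta_1(\frac12+\tau(P+2\eta))$, where $P$ is the prize probability of some strategy in isolation. By Lemma 4.2(i), the weighted sum of $P+2\eta$ is at most $\frac12+\frac\delta4+3(m+1)\eta=\frac12+\frac\delta2$. This gives $v_0$.

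(ii) Follow the strategy of Lemma 4.2(ii) for the selected task. After an alarm, retire on reaching the hub.

Fix the values of all coins except the entry coin of this task, whose value $p$ is independent of them. Given that the entry coin is passed, let $P_{\rm ret}$, $P_{\rm prize}$ and $P_{\rm alarm}$ be the probabilities that retirement, the prize or an alarm comes first. Let $P_\infty$ be the probability that none of them occurs. These numbers do not depend on $p$. The survival probability is

$$\mathbb E(1-p)\Big[\tfrac12P_{\rm ret}+(\tfrac12+\tau)P_{\rm prize}+(1-\kappa)\sigma P_{\rm alarm}+P_\infty\Big]+\mathbb E(1-p)^2\,\frac\kappa2P_{\rm alarm}.$$

Admissibility gives $\mathbb E(1-p)\ge\theta_1$ and $\mathbb E(1-p)^2\ge\theta_1\theta_2$. By (2), the survival probability is at least $\theta_1(\frac12+\tau(1-P_{\rm ret}))$. Alarms only interrupt the isolated play, so $P_{\rm ret}$ is at most the retirement probability in isolation. Lemma 4.2(ii) now gives $v_1$. $\square$

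*Amplification.* Choose $D$ with $\exp(-D(v_1-v_0)^2/2)\le\varepsilon$. The final model plays $D$ rounds. It contains a separate instance of $M_0$, with its own coins, for each pair (round, number of earlier successes). Reaching the safe state of an instance counts as a success, and reaching its failure state counts as a loss. Both lead to the appropriate next instance. After the last round, the model moves to a safe state if there were more than $D(v_0+v_1)/2$ successes, and to the failure state otherwise.

If the machine halts, use the mixture of Lemma 4.3(i) independently in all instances. Under any strategy, each round ends almost surely, and it is a success with conditional probability at most $v_0$. By binomial domination and Hoeffding's inequality, the survival probability is at most $\varepsilon$. The infimum over $\mathcal C_S$ is at most this average over members of $\mathcal C_S$. Hence $V\le\varepsilon$.

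If it does not halt, use the strategy of Lemma 4.3(ii) in each round. Under any $\mu\in\mathcal C_S$, the coins of the current instance are independent of the earlier rounds. So each round ends in a loss with conditional probability at most $1-v_1$. Failure requires at least $D(1-(v_0+v_1)/2)$ losses, which has probability at most $\varepsilon$. This completes the proof of Theorem 4.1. $\square$

Note that the hypothesis $n\ge2$ enters only through $g>0$. Resampling removes this effect, because an earlier toss then carries no information about the next one. We next draw the consequences for algorithms.

**Corollary 4.1** *Fix the constants in Assumption 2.1. On the models satisfying it, no algorithm performs any of the following:*

*(i) approximate $V$ within a fixed error $r<1/2$;*

*(ii) output rational first-stage action probabilities of an $r$-optimal strategy, for a fixed $r<1/4$;*

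*(iii) output a horizon $T$ with $V_T-V\le r$, for a fixed $r<1$.*

PROOF. For (i), take $\varepsilon<1/2-r$ in Theorem 4.1.

For (ii), take $\varepsilon<1/2-2r$, and add an initial choice between the model and a lottery of value $1/2$. A strategy that enters the model with probability $y$ loses at least $y(1/2-\varepsilon)$ if the machine halts, and at least $(1-y)(1/2-\varepsilon)$ otherwise. So an $r$-optimal strategy has $y<1/2$ exactly when the machine halts.

For (iii), take $\varepsilon<(1-r)/2$. Then $V_T\le\varepsilon+r$ if the machine halts, and $V_T\ge1-\varepsilon$ otherwise. Theorem 3.1(i) distinguishes these cases. $\square$

Before leaving this section, we remark that "$V<c$" is semidecidable for rational $c$, by Theorem 3.1(i). This threshold problem is therefore exactly as hard as the halting problem.

## 5. Unions of polyhedra with equal marginals: proof of Lemma 4.1.

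We encode a computation in the digits of real numbers. If the machine halts, the digit sequences can be made random and stationary, so that deleting a leading digit does not change certain marginals. If it does not halt, some number must have an invalid expansion. We show that this defect changes the marginals by a fixed amount, however deep in the expansion it lies.

A *tape* is a sequence in $\{0,1\}^{\{1,2,\dots\}}$. A random tape is *fair* if its entries are independent uniform bits. We consider systems of equations between tapes, each required for all $t$, of three types:

(a) $x_t+y_t+z_t=s_t+2c_t$;

(b) $x_t=y_t$, or $x_t+y_t=1$;

(c) $x_{kt-r}=y^{(r)}_t$ for $r=0,\dots,k-1$, where $k\in\{2,6\}$.

The *position* of an instance is $t$ in (a) and (b), and $kt-r$ in (c). Equation (a) says that $s$ is the parity and $c$ the majority of $x,y,z$.

**Lemma 5.1** *From a Turing machine one can compute a finite system of such equations, with two distinguished tapes $o^0,o^1$, such that the following hold.*

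*(i) If the machine halts, there are a number $t^*$ and a random solution in which every tape is fair and $o^0,o^1$ first differ at $t^*$.*

*(ii) If it does not halt, then for every $T$, any tapes satisfying the equations at all positions up to $T$ have $o^0_t=o^1_t$ for $t\le T$.*

PROOF. *A recurrence.* View the machine as a cellular automaton with alphabet $\Sigma$, a three-cell rule $f$, and a blank symbol $\#$ with $f(\#,\#,\#)=\#$. It starts with one non-blank symbol, and it halts exactly when a halting symbol appears.

Enlarge the alphabet by the pairs in $\Sigma^2$ and a symbol $*$, identifying $(\#,\#)$ with $\#$. Define a two-cell rule $F$ by

$$F(x,y)=(x,y),\qquad F\big((x,y),(y,z)\big)=f(x,y,z)\qquad(x,y,z\in\Sigma).$$

Let $F(*,\#)$ be the starting symbol, and choose the remaining values arbitrarily. For $i,j\ge0$, define an array by $A(0,0)=*$, by $A(i,j)=\#$ elsewhere on the two axes, and by

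$$A(i+1,j+1)=F\big(A(i,j),A(i+1,j)\big).$$

Row $2s+1$ is a translate of the configuration after $s$ steps. Put $\xi(2^i3^jl)=A(i,j)$ for $l$ coprime to 6. Then $\xi$ is determined by

$$\xi(t)=*\ \ (t\equiv\pm1\bmod6),\qquad\xi(t)=\#\ \ (t\equiv2,3,4\bmod6),\qquad\xi(6t)=F\big(\xi(t),\xi(2t)\big).\tag{5}$$

Encode the symbols in binary and $F$ by a circuit. Then (5) becomes a finite system in unknown bit sequences, with three kinds of conditions:

- a sequence is constant;
- a sequence is the termwise NAND of two distinct unknowns;
- $y_t=x_{kt-r}$, with $k\in\{2,6\}$ and $0\le r<k$.

Add a circuit whose output $o_t$ indicates that $\xi(t)$ is a halting symbol. By induction in (5), an assignment that satisfies these conditions at all positions up to $T$ has the correct $\xi(t)$ and $o_t$ for $t\le T$.

*Masking.* Replace each unknown $x$ by two tapes with $x=x^0\oplus x^1$. In the random solution, the tapes $x^0$ are independent and fair.

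We first show how to impose that an even number of tapes $c^1,\dots,c^{2l}$ have a prescribed constant parity. Introduce tapes $w^0$ and $z$. Use (a) to define $w^i=w^{i-1}\oplus c^i\oplus z$, together with the corresponding majority tapes. Then use (b) to require that $w^{2l}$ equal $w^0$, or its complement. Suppose that each $c^i$ is fair, and take $w^0$ and $z$ to be new independent fair tapes. Each use of (a) then has three independent fair inputs, so both of its outputs are fair.

A constant condition is a parity condition on $x^0,x^1$. For $y_t=x_{kt-r}$, use (c) to extract the subsequences of $x^0$ and $x^1$, which are fair. Then require the two relevant subsequences, together with $y^0$ and $y^1$, to have parity zero.

For the NAND of $x$ and $y$, introduce a new independent fair tape $z$, and use (a) to form $c^{ij}=\operatorname{maj}(x^i,y^j,z)$ for $i,j\in\{0,1\}$. Again the inputs of each equation are independent and fair. Modulo 2 we have $c^{ij}=x^iy^j+x^iz+y^jz$, so the four tapes $c^{ij}$ sum to $xy$. Require these four tapes and the two tapes of the output to have parity one.

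Tapes that satisfy the new system up to position $T$ yield sequences $x^0\oplus x^1$ that satisfy the old one up to $T$. Both assertions follow. $\square$

Let $B=10^5$. Encode a tape $x$ by the vector $\varphi(x)\in\mathbb R^3$ with coordinates

$$\varphi_k(x)\triangleq\sum_{t\ge1}x_tB^{-kt},\qquad k\in\{1,2,6\}.$$

Let $\mathcal K$ be the compact set of all encodings, and call $d(X)\triangleq\operatorname{dist}(X,\mathcal K)$ the *defect* of $X\in\mathbb R^3$. The next lemma shows that in an affine family, a defect is always shared by a suitable pair.

**Lemma 5.2** *Let $u\mapsto X_u\in\mathbb R^3$ be affine on $\{0,1\}^8$, and let $d^*=\max_ud(X_u)>0$. Then there are $u,v$ at Hamming distance 4 such that $d(X_u)$ and $d(X_v)$ are both at least $d^*/(2B^2)$.*

PROOF. Let $G$ be the set of $u$ with $d(X_u)<\rho\triangleq d^*/(2B^2)$. We claim that at least 64 points lie outside $G$. This suffices. The Hadamard code of length 8 is a linear code with eight words at mutual distance 4, and one of its 32 cosets then contains two points outside $G$.

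Suppose that fewer than 64 points lie outside $G$. Then every polynomial $\psi$ of degree at most two satisfies

$$\max_{\{0,1\}^8}|\psi|\le353\max_G|\psi|.\tag{6}$$

To see this, write $\psi$ in multilinear form and suppose that $|\psi|\le\zeta$ on $G$. For any two directions, one of the 64 parallel two-dimensional faces lies in $G$. So each quadratic coefficient is at most $4\zeta$ in absolute value. In any direction some edge lies in $G$, so each linear coefficient is at most $(2+7\cdot4)\zeta=30\zeta$. Evaluating at a point of $G$ gives $|\psi(0)|\le(1+8\cdot30+28\cdot4)\zeta=353\zeta$. By symmetry, the same bound holds at every vertex.

For $u\in G$, choose a tape $x^u$ with $\|X_u-\varphi(x^u)\|\le\rho$. Let $T\ge0$ be the least integer with $\rho>B^{-T-2}$. We show by induction that for $1\le t\le T$, the map $u\mapsto x^u_t$ extends from $G$ to an affine $\{0,1\}$-valued function on the cube.

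Given these extensions for the earlier positions, the function

$$y(u)=B^t\Big(X_{u,1}-\sum_{s<t}x^u_sB^{-s}\Big)$$

is affine. Since $\rho\le B^{-T-1}$, we have $|y(u)-x^u_t|\le3/B$ on $G$. Hence $|y(y-1)|\le4/B$ on $G$. By (6), $|y(y-1)|\le1412/B$ everywhere, so each $y(u)$ is within $2824/B<1/4$ of a bit. The mixed second differences of these bits are integers of absolute value less than one, and so they vanish. The bits therefore form the required affine extension.

For each $k$, the remainder $X_{u,k}-\sum_{t\le T}x^u_tB^{-kt}$ is now affine in $u$. On $G$ its absolute value is at most $\rho+2B^{-T-1}\le3B\rho$. By (6), it is at most $1059B\rho\le B^2\rho$ everywhere. The truncated sums are encodings of tapes, so $d^*\le B^2\rho=d^*/2$. This is a contradiction. $\square$

PROOF OF LEMMA 4.1. *Construction.* The coordinates are a scale $R$ and vectors $X_{x,u},P_{x,u},Q_{x,u}\in\mathbb R^3$, for each tape $x$ of Lemma 5.1 and each $u\in\{0,1\}^8$. Write $[x]_k$ for coordinate $k$ of $X_{x,0}$. Both $Z_0$ and $Z_1$ impose the following constraints.

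- $R\ge1$, and $u\mapsto X_{x,u}$ is affine for every tape $x$.
- For each equation (a): $[x]_1+[y]_1+[z]_1=[s]_1+2[c]_1$.
- For each equation (b): $[x]_1=[y]_1$, or $[x]_1+[y]_1=R/(B-1)$, respectively.
- For each equation (c): $[x]_1=\sum_{r=0}^{k-1}B^r[y^{(r)}]_k$.
- $\big|[o^0]_1-[o^1]_1\big|\ge B^{10}$.

Call $Y\in\mathbb R^3$ a *shift* of $X$ if there is $b\in\{0,1\}$ with $Y_k=B^kX_k-bR$ for all $k$. In $Z_1$ we also require that each $P_{x,u}$ is a shift of $X_{x,u}$ and that $Q_{x,u}=X_{x,u}$. In $Z_0$ the roles of $P$ and $Q$ are exchanged. Both sets are finite unions of rational polyhedra.

For each tape $x$ and each ordered pair $u,v$ at Hamming distance 4, form the two blocks

$$(R,P_{x,u},X_{x,v})\qquad\text{and}\qquad(R,Q_{x,u},X_{x,v}).\tag{7}$$

Let $J$ be the number of blocks, and put $\delta=1/(12B^2J)$.

*The machine halts.* Take the random solution of Lemma 5.1(i), and set $R=2B^{t^*+10}$. Draw indices $i_1,i_2,\dots$ uniformly from $\{1,\dots,8\}$, independently of each other and of the tapes. Define

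$$x^u_t=x_t\oplus u_{i_t}=x_t+(1-2x_t)u_{i_t},\qquad X_{x,u}=R\,\varphi(x^u).$$

As the shift of $X_{x,u}$, use $R$ times the encoding of $x^u$ with its first entry deleted. All constraints hold; the last one follows from $|\varphi_1(o^0)-\varphi_1(o^1)|\ge B^{-t^*}/2$.

If $u$ and $v$ are at distance 4, then $x^u$ and $x^v$ are independent fair tapes. Deleting the first entry of $x^u$ preserves their joint law. So each block in (7) has the same law for the two resulting random points of $Z_0$ and $Z_1$. All coordinates are bounded and nonnegative.

*The machine does not halt.* Fix a point of $Z_0$ or $Z_1$. We first show that it has a large defect. Let $\rho=\max_xd(X_{x,0}/R)$, and choose tapes whose encodings are within $\rho$ of the vectors $X_{x,0}/R$.

Divide the linear constraint of an equation (a), (b) or (c) by $R$, and substitute these encodings. The two sides then differ by at most $B^6\rho$. Their difference is $\sum_tn_tB^{-t}$, where the $n_t$ are integers with $|n_t|\le3$, and $n_t=0$ exactly when the equation holds at position $t$. If $t$ is the first position with $n_t\ne0$, the sum is at least $B^{-t}/2$ in absolute value.

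Hence all equations hold at the positions with $B^{-t}>2B^6\rho$. By Lemma 5.1(ii), $o^0$ and $o^1$ agree at these positions, so $|\varphi_1(o^0)-\varphi_1(o^1)|\le4B^6\rho$. The last constraint gives $B^{10}/R\le(4B^6+2)\rho$, and thus

$$R\rho\ge B^3.\tag{8}$$

For real $R$, let $d_R(X)=\operatorname{dist}(X,R\mathcal K)$, and define

$$h(R,X,X')\triangleq\frac{1+d_R(X)}{2+d_R(X)+d_R(X')}.$$

The function $d_R(X)$ is 2-Lipschitz in $(R,X)$, and $h$ is $\frac12$-Lipschitz in the two distances. So $h$ is 1-Lipschitz. Let $f_j$ be $h$ on the first block in (7), and $1-h$ on the second.

Let $Y_{x,u}$ denote the shift that appears in our point. The two functions of a pair of blocks sum to $1+\Delta_{x,u,v}$ on $Z_1$, and to $1-\Delta_{x,u,v}$ on $Z_0$, where

$$\Delta_{x,u,v}=h(R,Y_{x,u},X_{x,v})-h(R,X_{x,u},X_{x,v}).$$

For either value of $b$, the inverse of the shift maps $R\mathcal K$ into itself and contracts distances by a factor of at least $B$. Therefore

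$$d_R(Y_{x,u})\ge B\,d_R(X_{x,u}),\tag{9}$$

and every $\Delta_{x,u,v}$ is nonnegative.

By (8) and Lemma 5.2, there are $x,u,v$, with $u,v$ at distance 4, such that $d_R(X_{x,u})$ and $d_R(X_{x,v})$ are both at least 1 and within a factor $2B^2$ of each other. The ratio

$$z=\frac{1+d_R(X_{x,u})}{1+d_R(X_{x,v})}$$

then lies in $[1/(2B^2),\,2B^2]$. By (9), replacing $X_{x,u}$ by its shift at least doubles this ratio. Hence

$$\Delta_{x,u,v}\ge\frac{2z}{1+2z}-\frac z{1+z}=\frac z{(1+2z)(1+z)}\ge\frac{\min(z,1/z)}6\ge\frac1{12B^2}.$$

The average of the $f_j$ is thus at least $\frac12+\delta$ on $Z_1$, and at most $\frac12-\delta$ on $Z_0$.

Finally, translate all coordinates by one, so that the random vectors in the halting case have coordinates at least 1. $\square$

## 6. Concluding remarks.

With resampled parameters, nested confidence intervals are no harder to handle than a single interval. With fixed parameters and no discounting, a second confidence level can make the optimal survival probability impossible to approximate. Independence across states does not prevent this, because what the decision maker has learned at one state changes the value of transitions at the others. Any algorithm with a general guarantee for the static model must therefore use something beyond rectangularity, such as a horizon, a discount factor, or a positive lower bound on the transition probabilities.

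Some cases are not settled here. Our construction needs a nondegenerate innermost interval that contains zero, whereas Theorem 3.1(iii) needs the outermost interval to exclude zero and one. The construction also counts an endless play as survival, so it does not apply directly to maximizing the probability of reaching a goal. Finally, the number of unknown probabilities grows with the machine. We do not know whether a fixed number of them suffices.
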